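# PATHWISE MONOTONICITY OF FUSED LASSO POSTERIORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedman, Hastie, Höfling and Tibshirani (2007) proved that neighbors fused by the one-dimensional fused lasso signal approximator stay fused as the penalty λ grows. That result and its later extensions describe only the minimizer, which is the mode of a posterior distribution. We extend it to the whole posterior. At every temperature T, exact posterior draws for all λ can be coupled so that the positive and negative parts of every jump decrease along the path, once an independent exponential variable of mean T/(2λ) is added to both. This allowance is optimal. The theorem holds for separable convex losses, for integer-valued signals, and for regression under a diagonal dominance condition that is also necessary. Letting T tend to zero recovers the corresponding results for the minimizer.

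*Key words and phrases.* Fused lasso, Bayesian lasso, monotone coupling, log-concavity.

## 1. Introduction

This paper asks how the posterior distribution in a fused lasso problem moves as the penalty increases. The criterion is

$$f_\lambda(\beta)=L(\beta)+\lambda\sum_{k=1}^m|d_k|,\qquad d=D\beta,\quad \beta\in\mathbb R^n. \tag{1}$$

The leading example is the fused lasso signal approximator (FLSA), with $L(\beta)=\sum_i\{\frac12(y_i-\beta_i)^2+\lambda_1|\beta_i|\}$ and $d_k=\beta_{k+1}-\beta_k$. The pathwise algorithm of Friedman et al. (2007) rests on assertion (A2′) of their Proposition 2, which says that the minimizer satisfies

$$\hat d_k(\lambda)=0\quad\Longrightarrow\quad \hat d_k(\lambda')=0\ \text{ for all }\lambda'>\lambda. \tag{2}$$

Hoefling (2010) used (2) to compute the exact path, and Lu (2020) extended it to separable convex losses. For squared error, Tibshirani and Taylor (2011) and Duan et al. (2011) derived it from diagonal dominance, a close relative of the positive cone condition of Efron et al. (2004). The argument of Duan et al. also shows that $|\hat d_k|$ decreases. Cristoferi et al. (2025) prove monotonicity of jump sets and amplitudes for signals on an interval. Fused groups can split on general graphs [Hoefling (2010)] and on chains with arbitrary weights [Bento, Furmaniak and Ray (2018)].

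All of these results concern one point, the mode of

$$\pi_\lambda(\beta)\propto\exp\{-f_\lambda(\beta)/T\}. \tag{3}$$

When $T$ is the noise variance, (3) is the posterior of the Bayesian lasso or fused lasso with known variance [Park and Casella (2008), Kyung et al. (2010)]. We know of no earlier version of (2) for this distribution. A posterior draw satisfies no subgradient equations, so the existing proofs do not apply. Moreover, the obvious statement is false: we show in Section 5 that $|d_k|$ need not be stochastically decreasing in λ.

The right variables turn out to be those of the usual quadratic program for (1). Write $d_k=\theta_k^+-\theta_k^-$ with $\theta_k^\pm\ge0$, and replace $|d_k|$ by $\theta_k^++\theta_k^-$. With $x_\pm=\max(\pm x,0)$ and $\xi_k=\min(\theta_k^+,\theta_k^-)$, we have

$$\theta_k^\pm=(d_k)_\pm+\xi_k,\qquad \theta_k^++\theta_k^-=|d_k|+2\xi_k. \tag{4}$$

An optimizer sets $\xi_k=0$. Under the analogue of (3), the $\xi_k$ are independent exponential variables and β still has law $\pi_\lambda$. We prove that all $2m$ variables $\theta_k^\pm$ can be made to decrease together as λ grows.

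## 2. Posterior paths

We treat three models.

- *Signal approximation* (S). Here $d_k=\beta_{k+1}-\beta_k$ and $L(\beta)=\sum_iV_i(\beta_i)$, where each $V_i:\mathbb R\to\mathbb R$ is convex and tends to infinity at $\pm\infty$. This includes the FLSA for every $\lambda_1\ge0$, as well as Huber and quantile losses.

- *Integer signals* (Z). This is model (S) with β restricted to $\mathbb Z^n$. Exact fusions now have positive posterior probability.

- *Regression* (R). Here $L(\beta)=\frac12\|y-X\beta\|^2$, $X$ has full column rank, $D$ has full row rank, and $M=D(X^TX)^{-1}D^T$ satisfies
$$M_{kk}\ge\sum_{j\ne k}|M_{kj}|\quad\text{for all }k. \tag{5}$$
One example is the lasso with nonnegatively equicorrelated predictors. Another is total variation denoising with positively correlated AR(1) noise.

**Theorem 1.** *In model* (S) *or* (R), *fix any data and any $T>0$. There is a random process $(\beta(\lambda),\xi(\lambda))_{\lambda>0}$ with the following properties, where $d(\lambda)=D\beta(\lambda)$.*

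(a) *For each λ, $\beta(\lambda)$ has law $\pi_\lambda$. The variables $\xi_1(\lambda),\dots,\xi_m(\lambda)$ are exponential with mean $T/(2\lambda)$, independent of each other and of $\beta(\lambda)$.*

(b) *With probability one, all $2m$ functions*
$$\lambda\mapsto d_k(\lambda)_++\xi_k(\lambda),\qquad \lambda\mapsto d_k(\lambda)_-+\xi_k(\lambda)$$
*are nonincreasing on $(0,\infty)$.*

*The same holds in model* (Z), *with geometric variables: $P\{\xi_k(\lambda)\ge j\}=e^{-2\lambda j/T}$ for $j=0,1,\dots$.*

Thus the draw at λ confines the entire remainder of the path:

$$-d_k(\lambda)_--\xi_k(\lambda)\ \le\ d_k(\lambda')\ \le\ d_k(\lambda)_++\xi_k(\lambda)\qquad\text{for all }k\text{ and }\lambda'\ge\lambda. \tag{6}$$

The law of the allowance $\xi_k$ does not depend on $n$, the data or the loss. In model (Z), given $\beta(\lambda)$, a fused pair stays fused forever with probability at least $1-e^{-2\lambda/T}$.

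Theorem 1 contains (2). Suppose that $f_\lambda$ and $f_{\lambda'}$ have unique minimizers, with $\lambda<\lambda'$. As $T\to0$, the posteriors concentrate at these minimizers and $\xi\to0$ in probability. Hence (6) places $\hat d_k(\lambda')$ between $0$ and $\hat d_k(\lambda)$. This gives the convex-loss and diagonally dominant extensions at the same time.

Some features of the posterior are monotone with no allowance at all. Let $p_{k,\lambda}$ be the density or mass function of $d_k$ under $\pi_\lambda$.

**Proposition 1.** *Let $0<\lambda<\lambda'$.*

(a) *In all three models, $p_{k,\lambda'}(t)/p_{k,\lambda}(t)$ is nondecreasing for $t\le0$ and nonincreasing for $t\ge0$.*

(b) *In model* (Z), *for every set $A$ of indices, $\pi_\lambda\{d_k=0\text{ for all }k\in A\}$ is nondecreasing in λ.*

For example, fix $c\in(0,1]$ and declare pair $k$ fused when $p_{k,\lambda}(0)\ge c\sup_tp_{k,\lambda}(t)$. By part (a), groups defined by this rule never split.

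## 3. Moving one difference at a time

In Sections 3 and 4 we take $T=1$, which amounts to dividing $L$ and λ by $T$. Let $\mathbb K$ be $\mathbb Z$ in model (Z) and $\mathbb R$ otherwise. On $\mathbb Z$, integrals mean sums, and log-concave sequences have no internal zeros. We use the standard facts that log-concavity is preserved by convolution on $\mathbb K$ and by marginalization on Euclidean space [see Saumard and Wellner (2014)].

The first lemma is the two-variable case of a theorem of Efron (1965).

**Lemma 1.** *Let $a,b$ be log-concave functions on $\mathbb K$, and let $s<s'$. Suppose that $U$ and $U'$ have densities proportional to $a(x)b(s-x)$ and $a(x)b(s'-x)$. Under the quantile coupling, $0\le U'-U\le s'-s$.*

*Proof.* For $x<x'$, log-concavity gives $b(s-x')b(s'-x)\le b(s-x)b(s'-x')$. So $U$ is below $U'$ in likelihood ratio order, and hence in stochastic order. Exchanging $a$ and $b$ shows that $s-U$ is stochastically below $s'-U'$. These are the two required inequalities between the quantile functions. □

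Let ρ be the density of $D\beta$ when β has density proportional to $e^{-L}$. In each model, ρ is positive and $\rho(z)\le Ce^{-c\|z\|_1}$ for some $C,c>0$. When $\mathbb K=\mathbb R$, it is also log-concave and continuous. Under $\pi_\lambda$, the vector $d$ has density proportional to $\rho(z)e^{-\lambda\|z\|_1}$.

Call a function on $\mathbb K$ a *weight* if it is bounded, log-concave and not almost everywhere zero. Fix $k$. For each $j\ne k$, take a weight $\phi_j$ and a 1-Lipschitz function $g_j$. With $z_k=t$ held fixed, define

$$\psi(t)=\int\rho(z)\prod_{j\ne k}\phi_j(z_j)\,dz_{-k},\qquad
H(t)=\frac1{\psi(t)}\int\Big(\sum_{j\ne k}g_j(z_j)\Big)\rho(z)\prod_{j\ne k}\phi_j(z_j)\,dz_{-k}. \tag{7}$$

Note that $\psi>0$ everywhere. The next result replaces the subgradient equations. It expresses the fact that moving one difference by δ moves all the others by at most δ in total.

**Lemma 2.** *In all three models, ψ is log-concave and $H$ is 1-Lipschitz.*

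*Proof.* We may assume that $\phi_j=e^{-W_j}$, where $W_j\ge0$ is finite and convex on $\mathbb R$ with Lipschitz derivative. The reduction is given in Appendix A.1. Fix $t$ and $t'=t+\delta$ with $\delta>0$.

*Models* (S) *and* (Z). Give β the density proportional to
$$\prod_ie^{-V_i(\beta_i)}\prod_{j\ne k}\phi_j(\beta_{j+1}-\beta_j),$$
so that $H(t)=E\{\sum_{j\ne k}g_j(d_j)\mid d_k=t\}$. Put $l_1=e^{-V_1}$ and $r_n=e^{-V_n}$, and define

$$l_{j+1}(x)=e^{-V_{j+1}(x)}\int l_j(u)\phi_j(x-u)\,du\quad(j<k),$$
$$r_j(x)=e^{-V_j(x)}\int r_{j+1}(u)\phi_j(u-x)\,du\quad(j>k).$$

These functions are positive, integrable and log-concave. Hence $\psi(t)\propto\int r_{k+1}(x)l_k(x-t)\,dx$ is log-concave.

We build a draw β given $d_k=t$ and a draw β′ given $d_k=t'$, working outward from pair $k$. Write $\Delta_i=\beta_i'-\beta_i$. Given $d_k=t$, the density of $\beta_{k+1}$ is proportional to $r_{k+1}(x)l_k(x-t)$. Lemma 1 gives a coupling with
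$$0\le\Delta_{k+1}\le\delta,\qquad \Delta_k=\Delta_{k+1}-\delta\le0.$$

For $j>k$, given the values already drawn, $\beta_{j+1}$ has density proportional to $r_{j+1}(x)\phi_j(x-\beta_j)$. Lemma 1 extends the coupling so that $0\le\Delta_{j+1}\le\Delta_j$. For $j<k$, the conditional density of $\beta_j$ is proportional to $l_j(x)\phi_j(\beta_{j+1}-x)$, and we obtain $\Delta_{j+1}\le\Delta_j\le0$. The changes in the differences therefore telescope:

$$\sum_{j\ne k}|d_j'-d_j|=(\Delta_{k+1}-\Delta_n)+(\Delta_1-\Delta_k)\le\Delta_{k+1}-\Delta_k=\delta.$$

Thus $|H(t')-H(t)|\le\delta$.

*Model* (R). Here ψ is log-concave by marginalization, and ρ is Gaussian with covariance $M$. Under ρ, given $z_k=t$, the vector $z_{-k}$ has mean $\nu+tb$ for a fixed vector ν, and covariance $S$, where
$$b_i=M_{ik}/M_{kk},\qquad S_{ij}=M_{ij}-M_{ik}M_{kj}/M_{kk}.$$
By (5), $\|b\|_1\le1$. As is well known, the Schur complement $S$ inherits diagonal dominance:

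$$\sum_{j\ne i,k}|S_{ij}|\le M_{ii}-|M_{ik}|+\frac{|M_{ik}|}{M_{kk}}\,(M_{kk}-|M_{ik}|)=S_{ii}.$$

The law of $z_{-k}$ in (7) has density proportional to $e^{-\Phi_t}$, where
$$\Phi_t(u)=\tfrac12(u-\nu-tb)^TS^{-1}(u-\nu-tb)+\sum_jW_j(u_j).$$
This law is stationary for the Langevin diffusion $dU=-S\nabla\Phi_t(U)\,d\tau+(2S)^{1/2}dB$, whose drift is globally Lipschitz. Run stationary copies $U$ and $U'$, for $t$ and $t'$, with the same Brownian motion. Their difference $\Delta=U'-U$ is continuously differentiable and satisfies

$$\dot\Delta=-\Delta+\delta b-Sv,\qquad v_j=W_j'(U_j')-W_j'(U_j).$$

Convexity gives $\operatorname{sign}(\Delta_j)v_j=|v_j|$. So for almost every τ,

$$\frac{d}{d\tau}\|\Delta\|_1\le-\|\Delta\|_1+\delta-\sum_j|v_j|\Big(S_{jj}-\sum_{i\ne j}|S_{ij}|\Big)\le-\|\Delta\|_1+\delta.$$

It follows that
$$|H(t')-H(t)|\le E\|\Delta(\tau)\|_1\le\delta+e^{-\tau}E\|\Delta(0)\|_1.$$
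Let $\tau\to\infty$. □

*Proof of Proposition 1.* Take $\phi_j(x)=e^{-\lambda|x|}$ and $g_j(x)=|x|$ in (7), and call the resulting function $H_\lambda$. Then
$$\frac{\partial}{\partial\lambda}\log p_{k,\lambda}(t)=E_\lambda\|d\|_1-|t|-H_\lambda(t).$$
By Lemma 2, the right side is nondecreasing for $t\le0$ and nonincreasing for $t\ge0$. Integrating in λ proves (a).

The ratio in (a) is largest at zero and has mean one under $p_{k,\lambda}$. Hence $p_{k,\lambda'}(0)\ge p_{k,\lambda}(0)$, which is (b) for one index. Conditioning on $d_k=0$ gives another instance of model (Z), in which two sites are collapsed to one with loss $V_k+V_{k+1}$. The probability in (b) is therefore a product of conditional probabilities, each nondecreasing in λ. □

## 4. From single coordinates to the whole path

Theorem 1 needs a comparison of joint laws, while Lemma 2 concerns one coordinate at a time. The following criterion connects the two.

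Let $q$ be a positive function on $\mathbb K_+^r$, continuous if $\mathbb K=\mathbb R$. Put $N(x)=\sum_jx_j$. A *box* is a product of compact intervals of $\mathbb K_+$ that has positive measure. The subscript $B$ refers to the law proportional to $q$ on the box $B$.

**Lemma 3.** *Suppose that $\operatorname{Cov}_B(1\{x_j>t\},N)\ge0$ for every box $B$, every $j$ and every $t$. Then $\operatorname{Cov}_B(F,N)\ge0$ for every box $B$ and every continuously differentiable, coordinatewise nondecreasing function $F$ on $\mathbb R^r$.*

The proof is in Appendix A.2. It borrows from Feder and Mihail (1992) the idea of conditioning on a coordinate that is positively correlated with $F$; see also Kahn and Neiman (2010). In those papers, the existence of such a coordinate comes from additional structure or is assumed. Here a minimal counterexample supplies what is needed.

*Proof of Theorem 1.* Give $\theta=(\theta^+,\theta^-)\in\mathbb K_+^{2m}$ the density

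$$q_\lambda(\theta)\propto\rho(\theta^+-\theta^-)\,e^{-\lambda N(\theta)}. \tag{8}$$

The map $\theta\mapsto(d,\xi)$ in (4) is a measure-preserving bijection onto $\mathbb K^m\times\mathbb K_+^m$. It turns (8) into a multiple of
$$\rho(d)e^{-\lambda\|d\|_1}\prod_ke^{-2\lambda\xi_k}.$$
So $(d,\xi)$ has the law required in part (a).

We check the hypothesis of Lemma 3. Let $B$ be the box defined by $\theta_j^+\in I_j$ and $\theta_j^-\in J_j$. Put
$$a_j(x)=1_{I_j}(x)e^{-\lambda x},\qquad b_j(x)=1_{J_j}(x)e^{-\lambda x},\qquad \phi_j(z)=\int a_j(x)b_j(x-z)\,dx.$$
Each $\phi_j$ is a weight. Given $d$, the pairs $(\theta_j^+,\theta_j^-)$ are independent, and $\theta_j^+$ has density proportional to $a_j(x)b_j(x-d_j)$. By Lemma 1, raising $d_j$ by δ raises the conditional mean of $\theta_j^+$ by an amount in $[0,\delta]$. Therefore

$$g_j(z)=E_B(\theta_j^++\theta_j^-\mid d_j=z)=2E_B(\theta_j^+\mid d_j=z)-z$$

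is 1-Lipschitz on $\{\phi_j>0\}$. Extend it to a 1-Lipschitz function on $\mathbb K$.

Fix $k$, and define ψ and $H$ by (7) with these choices. The pair $(\theta_k^+,\theta_k^-)$ has density proportional to $a_k(\theta_k^+)b_k(\theta_k^-)\psi(\theta_k^+-\theta_k^-)$, and

$$E_B(N\mid\theta_k^+,\theta_k^-)=\theta_k^++\theta_k^-+H(\theta_k^+-\theta_k^-). \tag{9}$$

Given $\theta_k^+=s$, the density of $\theta_k^-$ is proportional to $b_k(x)\psi(s-x)$. Raise $s$ by δ within $I_k$. Since ψ is log-concave, Lemma 1 couples the two conditional laws so that $\theta_k^-$ rises by some $\gamma\in[0,\delta]$. Since $H$ is 1-Lipschitz, (9) changes by at least
$$\delta+\gamma-(\delta-\gamma)=2\gamma\ge0.$$
Hence $E_B(N\mid\theta_k^+=s)$ is nondecreasing in $s$. The same argument, with ψ and $H$ reflected, applies to $\theta_k^-$. Two nondecreasing functions of one real variable have nonnegative covariance, so the hypothesis of Lemma 3 holds.

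Apply that lemma and let $B$ increase to $\mathbb K_+^{2m}$. For every bounded, smooth, nondecreasing $F$, we get

$$\frac{d}{d\lambda}E_\lambda F(\theta)=-\operatorname{Cov}_\lambda(F,N)\le0.$$

Such functions determine the coordinatewise stochastic order, so the laws $q_\lambda$ are stochastically decreasing in λ.

Kamae and Krengel (1978) showed that a stochastically monotone family of laws on $\mathbb R^r$, indexed by a real parameter, is the family of marginals of a process with monotone paths. Let $\theta(\lambda)$ be such a process for (8), and define $d(\lambda)$ and $\xi(\lambda)$ by (4). This gives (b).

Finally, the conditional law of β given $D\beta$ under $\pi_\lambda$ does not depend on λ. Draw $\beta(\lambda)$ from this law at $D\beta=d(\lambda)$, using an auxiliary uniform variable independent of the process θ. This gives (a). □

## 5. Sharpness

Taking expectations in Theorem 1 shows that, in models (S) and (R),

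$$E_{\lambda'}(d_k)_+-E_\lambda(d_k)_+\le\frac{T}{2\lambda}-\frac{T}{2\lambda'}\qquad(\lambda<\lambda'). \tag{10}$$

This inequality involves only the two posteriors, so we can use it to test the allowance and the assumptions.

**Proposition 2.** (a) *Consider the FLSA with $n=4$, $\lambda_1=0$, $T=1$ and $k=2$. For every $s>1$, the ratio of the two sides of* (10), *with $\lambda'=s\lambda$, can be made arbitrarily close to one. Also, for every $0<\lambda<\lambda'$, there are data and an $x>0$ such that $\pi_{\lambda'}\{|d_2|>x\}>\pi_\lambda\{|d_2|>x\}$.*

(b) *Let $X$ and $D$ satisfy the rank conditions of model* (R), *and fix $T>0$. The conclusion of Theorem 1 holds for every $y$ if and only if* (5) *holds.*

Taking $s$ large in (a) shows that (6) cannot hold in general with a nonnegative allowance of mean $cT/(2\lambda)$, for any $c<1$.

*Proof.* For (a), take $y=(-R,a,-a,R)$ and center $\beta_1$ and $\beta_4$ at $-R$ and $R$. As $R\to\infty$, the quantity $|x+R|-R$ decreases to $x$. By monotone convergence, the law and moments of $d_2$ converge to those of the density proportional to

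$$\exp\{-t^2/4-at-2\lambda t_-\}. \tag{11}$$

Set the penalty equal to $\sigma a$ with $\sigma\ge1$, and let $a\to\infty$. The limiting density of $ad_2$ is proportional to $e^{-u}$ for $u>0$ and to $e^{-(2\sigma-1)|u|}$ for $u<0$. Again by monotone convergence, $aE(d_2)_+\to1-1/(2\sigma)$. Comparing $\sigma=1$ with $\sigma=s$ proves the first claim.

Next take $a=0$, and let $Z(\lambda)$ be the integral of (11). Under (11), as $x\to\infty$,
$$P\{|d_2|>x\}\sim Z(\lambda)^{-1}\int_x^\infty e^{-t^2/4}\,dt.$$
Since $Z$ is strictly decreasing, the second claim follows by taking first $x$ and then $R$ large.

For (b), only necessity remains. Suppose that (5) fails in row $k$. Choose $e\in\{-1,1\}^m$ with $e_k=1$ and $M_{kj}e_j=-|M_{kj}|$ for $j\ne k$. Then $(Me)_k<0$. By the rank conditions, we can choose $y$ with $D(X^TX)^{-1}X^Ty=Re$.

As $R\to\infty$, the quantity $\|v+Re\|_1-mR$ decreases to $e^Tv$. So under $\pi_\lambda$, the vector $d-Re$ converges, with its moments, to $N(-\lambda Me,TM)$. The left side of (10) therefore tends to $(\lambda'-\lambda)|(Me)_k|$. This exceeds $T/(2\lambda)$ when λ′ is large. □

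Convexity cannot be dropped from model (S). Take $n=2$, $V_1(x)=3|x|$ and $V_2(x)=\min\{3|x+2|,\,1+3|x-1|\}$. The unique minimizer has $\hat d_1=-2$ at $\lambda=1/2$ and $\hat d_1=1$ at $\lambda'=2$. Thus (10) fails for small $T$.

## 6. Discussion

Monotone fusion is the zero-temperature limit of a monotonicity that holds for the entire posterior. The cost of a positive temperature is an exponential allowance of mean $T/(2\lambda)$ for each difference. In regression, the same condition on the design governs this property at every temperature.

Our coupling is obtained by an existence argument, and we do not give a fast algorithm for simulating it. We also do not treat penalty matrices with dependent rows, such as that of the complete graph, where the minimizer is known not to split [Hocking et al. (2011)]. Finally, in model (Z), Proposition 1(b) suggests that some other coupling might keep every exact fusion with probability one. We leave this open.

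## APPENDIX

### A.1. Smoothing the weights in Lemma 2

Scale each weight so that $\phi_j\le1$, and write $\phi_j=e^{-W_j}$. We can regard $W_j$ as a proper, lower semicontinuous convex function from $\mathbb R$ to $[0,\infty]$. On $\mathbb R$ this changes at most two values, and on $\mathbb Z$ we interpolate linearly. The Moreau envelope

$$W_j^\varepsilon(x)=\min_u\{W_j(u)+(x-u)^2/(2\varepsilon)\}$$

is finite, nonnegative and convex, and has a Lipschitz derivative. It increases pointwise to $W_j$ as $\varepsilon\downarrow0$.

The integrands in (7) are bounded by a constant times $(1+\|z\|_1)\rho(z)$, and $\psi(t)>0$. By dominated convergence, the smoothed versions of ψ and $H$ converge pointwise to the original ones. Both conclusions of Lemma 2 pass to the limit.

### A.2. Proof of Lemma 3

Write $C(B)=\operatorname{Cov}_B(F,N)$. For $B=\prod_j[a_j,a_j+h_j]$, call $|h|=\sum_jh_j$ the *size* of $B$. An event $A=\{x_j>t\}$ of probability $\alpha\in(0,1)$ cuts $B$ into two boxes $B^+$ and $B^-$ of smaller size. The law of total covariance gives

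$$C(B)=\alpha C(B^+)+(1-\alpha)C(B^-)+\kappa\operatorname{Cov}_B(F,1_A), \tag{12}$$

where $\kappa=E_B(N\mid A)-E_B(N\mid A^c)$. By hypothesis, $\kappa\ge0$.

*Case 1: $\mathbb K=\mathbb R$.* Suppose that $C(B_0)<0$. Adding a small multiple of $N$ to $F$ preserves this inequality, so we may assume that all partial derivatives of $F$ are at least some $\varepsilon>0$. All boxes below lie in $B_0$.

Write $x_j=a_j+h_ju_j$, where $u\in[0,1]^r$ has density proportional to $q(x)$. This defines a law on $B$ even when some $h_j$ vanish, and we now admit such degenerate boxes. Both $C(B)$ and $\operatorname{Cov}_B(1\{u_j>s\},N)$ are continuous in $(a,h)$. So the hypothesis, and (12) with $\kappa\ge0$, hold for degenerate boxes too.

As $|h|\to0$, the density of $u$ tends uniformly to one, and
$$F(x)=F(a)+\sum_j\partial_jF(a)h_ju_j+o(|h|).$$
Both statements are uniform in $a$. Hence
$$C(B)=\frac1{12}\sum_j\partial_jF(a)h_j^2+o(|h|^2),$$
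and there is an $\eta>0$ such that $C(B)>0$ whenever $0<|h|\le\eta$.

The set of $(a,h)$ with $|h|\ge\eta$ and $C(B)\le0$ is compact and nonempty. Choose a member $B$ of least size. Every box of smaller positive size has $C>0$, so continuity gives $C(B)=0$. That is,

$$\sum_jh_j\int_0^1\operatorname{Cov}_B(F,1\{u_j>s\})\,ds=0.$$

There are therefore an index $j$ with $h_j>0$ and an $s\in(0,1)$ such that $A=\{u_j>s\}$ satisfies $\operatorname{Cov}_B(F,1_A)\ge0$. For this cut, the first two terms of (12) are positive and the last is nonnegative. This contradicts $C(B)=0$.

*Case 2: $\mathbb K=\mathbb Z$.* Suppose that some box has $C(B)<0$, and choose one of least size. A box with at most two points is totally ordered and has $C(B)\ge0$, so $|h|\ge2$.

On $B$, the variable $N-\sum_ja_j$ is the sum of the $|h|$ indicators $1\{x_j>t\}$, taken over all $j$ and all integers $t$ with $a_j\le t<a_j+h_j$. One of these events, $A$, therefore satisfies $\operatorname{Cov}_B(F,1_A)\ge C(B)/|h|$.

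The range of $N$ has length $|h|$, and $N$ takes an intermediate value with positive probability. Hence $0\le\kappa<|h|$. By minimality $C(B^\pm)\ge0$, so (12) gives
$$C(B)\ge\frac{\kappa}{|h|}\,C(B)>C(B),$$
a contradiction. □
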